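\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{An exact safeguard condition for the\\ inertial forward-backward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inertial forward-backward algorithm of Lorenz and Pock converges if its
extrapolation factors stay away from one and a series of squared increments is
finite. We replace these two hypotheses by a single weaker condition, which can
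be enforced on-line and puts no upper bound on the extrapolation factors. It is
also strictly weaker than the weighted summability conditions found later. For
safeguards given by bounded caps with lower limit above $1/3$ and by bounded
tolerances whose consecutive ratios tend to one, the resulting criterion is
necessary and sufficient: whenever it fails, the algorithm can diverge on one
fixed inclusion in $\R^3$. We also settle the case of the safeguarded FISTA rule
that Lorenz and Pock left open. For convex minimization it gives weakly
convergent iterates and the rate $O(1/k^2)$, whatever the safeguard constant.
For a co-coercive operator its iterates can be unbounded.
\end{abstract}

\section{Introduction}

Let $T$ be a maximally monotone operator on a real Hilbert space $X$. We are
concerned with the problem
\[
\text{find } x\in X:\quad 0\in T(x),
\]
which is the common form of the optimality conditions for convex minimization
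and for convex-concave saddle-point problems. The basic method for it is the
proximal point algorithm $x^{k+1}=(\id+\lambda_kT)^{-1}(x^k)$,
see~\cite{Rockafellar}.

\subsection{Splitting methods}

The resolvent of $T$ is rarely available. Often, however, $T=A+B$, where $A$ has
a simple resolvent and $B$ is co-coercive. Forward-backward
splitting~\cite{LionsMercier},
\[
x^{k+1}=(\id+\lambda_kA)^{-1}(\id-\lambda_kB)(x^k),
\]
then converges weakly for suitable step sizes. It continues to do so in the
presence of summable errors~\cite{Combettes}.

\subsection{Inertial methods}

Inertial terms originate in the heavy ball method of Polyak~\cite{Polyak}.
Alvarez and Attouch~\cite{AA} added them to the proximal point algorithm, and
Moudafi and Oliny~\cite{MO} included a forward step. Lorenz and Pock~\cite{LP}
moved the forward step to the extrapolated point and allowed a preconditioner
$M$. Starting from $x^{-1}=x^0$, their scheme is
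\begin{equation}\label{eq:ifb}
\begin{cases}
y^k=x^k+\alpha_k(x^k-x^{k-1}),\\
x^{k+1}=(M+\lambda_kA)^{-1}(M-\lambda_kB)(y^k).
\end{cases}
\end{equation}
Throughout, we write $\norm{x}_M^2=\scp{Mx}{x}$ and
\[
s_k=\norm{x^k-x^{k-1}}_M .
\]
The main theorem of~\cite{LP} gives weak convergence if
\begin{equation}\label{eq:lp}
0\le\alpha_k\le\alpha<1\qquad\text{and}\qquad\sum_k\alpha_ks_k^2<\infty .
\end{equation}
Since $s_k$ is known before $\alpha_k$ is chosen, a condition of this kind can
be enforced during the run. A rule that does so is called a safeguard.

Two ways of dropping the bound $\alpha<1$ are known. The first treats the
inertial term as an error and requires
\begin{equation}\label{eq:error}
\sum_k\alpha_ks_k<\infty .
\end{equation}
The second puts weights into the series. Combettes and
Glaudin~\cite[Example~2.5 and Theorem~3.1]{CG} allow $\alpha_k\in[0,1)$ provided
that $\sum_k\chi_k\alpha_ks_k^2<\infty$, where
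$\chi_k=\sum_{n\ge k}\exp\sum_{j=k+1}^n(\alpha_j-1)$. The analysis of Attouch
and Cabot~\cite{AC18,AC19} rests on smaller weights $\tau_{k+1}\le\chi_k$, with
which the condition becomes
\begin{equation}\label{eq:weighted}
\sum_k\tau_{k+1}\alpha_k(1+\alpha_k)s_k^2<\infty,\qquad
\tau_k=1+\sum_{n\ge k}\alpha_k\cdots\alpha_n .
\end{equation}
These are the results closest to ours. Note that the weights depend on all
future extrapolation factors. Conditions of a different nature, which we do not
pursue, restrict the parameters a priori~\cite{AA,LP,AC19,MFP} or bound the
inertial term by the progress of the preceding step~\cite{SBG}.

\subsection{Optimal methods}

For convex minimization, the choice $\alpha_k=(k-1)/(k+2)$ in~\eqref{eq:ifb}
gives a version of Nesterov's method~\cite{Nesterov} and of FISTA~\cite{BT},
with the rate $O(1/k^2)$. With convergence of the iterates in mind, Lorenz and
Pock~\cite[Section~3.1]{LP} proposed the safeguard
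\begin{equation}\label{eq:rule}
\alpha_k=\min\Big\{\frac{k-1}{k+2},\ \frac{c}{k^2s_k^2}\Big\},\qquad c>0 .
\end{equation}
They observed that their theorem does not cover it and left its convergence
open. The rule enforces neither~\eqref{eq:error} nor~\eqref{eq:weighted}: in
both cases it only bounds the terms by a multiple of $1/k$.

The method without safeguard is now well understood. Chambolle and
Dossal~\cite{CD} proved weak convergence for slightly smaller factors. The
critical factors were treated by Jang and Ryu~\cite{JR} and by Bo\c{t}, Fadili
and Nguyen~\cite{BFN}, and Bauschke and Tung~\cite{BTung} showed that
convergence need not be strong. The convergence proofs use factors of the form
$(t_k-1)/t_{k+1}$ with $t_{k+1}^2-t_k^2\le t_{k+1}$, a structure
that~\eqref{eq:rule} does not provide.

\subsection{Content}

In Section~\ref{sec:main} we replace~\eqref{eq:lp} by the condition
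\begin{equation}\label{eq:q}
\sum_kq_k<\infty,\qquad\text{where}\quad q_0=0,\quad
q_k=\alpha_k\min\big\{s_k,\ q_{k-1}+(1+\alpha_k)s_k^2\big\}.
\end{equation}
It admits arbitrary $\alpha_k\ge0$ and needs no knowledge of the future. It
follows from each of \eqref{eq:lp}, \eqref{eq:error} and \eqref{eq:weighted},
and it can hold when all three fail. We then prove a converse, which determines
exactly the safeguards in a large class that guarantee convergence.
Section~\ref{sec:appl} treats the primal-dual algorithm and answers the question
about~\eqref{eq:rule}, positively for convex minimization and negatively for
monotone inclusions. The last section contains concluding remarks.

\section{Proposed condition}\label{sec:main}

We work in the setting of~\cite{LP}.
\begin{enumerate}
\item[(H1)] The operators $A:X\rightrightarrows X$ and $B:X\to X$ are maximally
monotone, and $\Sol=(A+B)^{-1}(0)$ is nonempty. The maps $M,L$ are linear,
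bounded, selfadjoint and bounded below by a positive multiple of $\id$, and
\[
\scp{B(x)-B(z)}{x-z}\ge\norm{B(x)-B(z)}_{L^{-1}}^2\qquad(x\in X,\ z\in\Sol).
\]
\item[(H2)] We have $\inf_k\lambda_k>0$, and
$S_k=M-\frac{\lambda_k}2L\ge\kappa M$ for some $\kappa>0$ and all $k$.
\end{enumerate}
The statement in~\cite{LP} asks only for $\lambda_k>0$ and $S_k>0$, but some
uniformity is needed there too. For $X=\R$, $A=0$, $B=M=L=\id$ and $\alpha_k=0$,
the iterates starting from $1$ do not tend to $0$ if $\lambda_k=2^{-k-1}$ or
$\lambda_k=2-2^{-k-1}$. The value of $\alpha_0$ is irrelevant, and we take it to
be $0$.

\begin{theorem}\label{thm:main}
Assume (H1) and (H2), and let $x^k$ be generated by~\eqref{eq:ifb} with
arbitrary $\alpha_k\ge0$. If~\eqref{eq:q} holds, then $\sum_ks_k^2<\infty$ and
$x^k$ converges weakly to a point of $\Sol$.
\end{theorem}

\begin{proof}
Fix $z\in\Sol$ and put
\[
\phi_k=\norm{x^k-z}_M^2,\quad \theta_k=\norm{y^k-z}_M^2-\phi_k,\quad
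d^k=x^{k+1}-y^k,\quad b^k=B(y^k)-B(z).
\]
We begin with the one-step estimate of~\cite{LP}, keeping its remainder. We have
$-B(z)\in A(z)$ and
\begin{equation}\label{eq:incl}
-\lambda_k^{-1}Md^k-B(y^k)\in A(x^{k+1}).
\end{equation}
Monotonicity of $A$ and co-coercivity of $B$ therefore give
\begin{align*}
\norm{y^k-z}_M^2-\phi_{k+1}-\norm{d^k}_M^2
&=-2\scp{Md^k}{x^{k+1}-z}\ \ge\ 2\lambda_k\scp{b^k}{x^{k+1}-z}\\
&\ge2\lambda_k\big(\norm{b^k}_{L^{-1}}^2+\scp{b^k}{d^k}\big).
\end{align*}
Completing the square, we obtain
\begin{equation}\label{eq:step}
\phi_{k+1}+\norm{d^k}_{S_k}^2+2\lambda_k\norm{b^k+\tfrac12Ld^k}_{L^{-1}}^2
\le\norm{y^k-z}_M^2=\phi_k+\theta_k .
\end{equation}

Let $R_k=\max\{\frac12,\norm{y^0-z}_M,\dots,\norm{y^k-z}_M\}$.
By~\eqref{eq:step}, $\phi_k\le R_{k-1}^2$ for $k\ge1$. We bound $\theta_k$ in
two ways. Factoring the difference of squares gives
\[
\theta_k\le2R_k\alpha_ks_k .
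\]
Expanding the square as in~\cite{AA} and using~\eqref{eq:step} gives
\[
\theta_k=\alpha_k(\phi_k-\phi_{k-1})+\alpha_k(1+\alpha_k)s_k^2
\le\alpha_k\big(\theta_{k-1}+(1+\alpha_k)s_k^2\big).
\]
Since $\theta_0=0$ and $R_k\ge R_{k-1}\ge\frac12$, induction yields
$\theta_k\le2R_kq_k$ for all $k$.

If $R_k>R_{k-1}$, then $R_k^2=\phi_k+\theta_k\le R_{k-1}^2+2R_kq_k$. Hence
$R_k\le R_{k-1}+2q_k$ in every case, and $R=\sup_kR_k$ is finite. We insert
$\theta_k\le2Rq_k$ into~\eqref{eq:step}. Together with (H2), this shows that
$\phi_k$ converges, that $\sum_k\norm{d^k}^2<\infty$ and that $b^k\to0$.
Moreover, $q_k\ge\min\{\alpha_ks_k,\alpha_k^2s_k^2\}$, so $\alpha_ks_k$ is
square summable. The same is then true of
$s_{k+1}\le\alpha_ks_k+\norm{d^k}_M$.

Suppose that $x^{k+1}\rightharpoonup\bar x$ along a subsequence. Then also
$y^k\rightharpoonup\bar x$, while $B(y^k)\to B(z)$ and the left-hand side
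of~\eqref{eq:incl} tends to $-B(z)$. Graphs of maximally monotone operators are
sequentially weak-strong closed, so $B(\bar x)=B(z)$ and $-B(z)\in A(\bar x)$.
Thus every weak cluster point lies in $\Sol$, and $\norm{x^k-z}_M$ converges for
every $z\in\Sol$. By Opial's lemma~\cite[Lemma~2.47]{BC}, applied in the metric
of $M$, these two facts imply the claim.
\end{proof}

\begin{remark}\label{rem:contains}
The first entry of the minimum shows that~\eqref{eq:error}
implies~\eqref{eq:q}. Iterating the second entry gives
\[
\sum_kq_k\le\sum_k\tau_{k+1}\alpha_k(1+\alpha_k)s_k^2 ,
\]
so~\eqref{eq:weighted} implies~\eqref{eq:q}. So does~\eqref{eq:lp}, under which
$\tau_k\le1/(1-\alpha)$. To enforce~\eqref{eq:q} on-line, fix a summable
sequence $\eta_k>0$ and choose any $\alpha_k$ for which $q_k\le\eta_k$. The
admissible values form an interval containing $0$, and only one extra scalar has
to be stored.
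\end{remark}

We now ask whether still weaker safeguards could work. Given caps $a_k\ge0$ and
tolerances $\varepsilon_k>0$ for $k\ge1$, define
\begin{equation}\label{eq:safe}
\bar\alpha_k=\min\Big\{a_k,\ \frac{\varepsilon_k}{s_k},\
\frac{\varepsilon_k^2}{s_k^2}\Big\},
\end{equation}
with $\bar\alpha_k=a_k$ if $s_k=0$. The middle entry is redundant when
$a_k\le1$, so~\eqref{eq:rule} is a special case. To this safeguard we attach the
scalar sequence
\[
p_0=0,\qquad p_k=\min\{\varepsilon_k,\ a_kp_{k-1}+\varepsilon_k^2\}.
\]

A single test problem will suffice. On $X=\CC\times\R\cong\R^3$, let
$\Phi(w,r)=|w|^2/(2r)$ for $r>0$, $\Phi(0,0)=0$, and $\Phi=\infty$ elsewhere.
This function is convex and lower semicontinuous. Set
\begin{equation}\label{eq:test}
A(w,r)=\partial\Phi(w,r)+(-iw,0),\qquad B=0,\qquad M=\id .
\end{equation}
As the sum of a subdifferential and a skew linear map, $A$ is maximally
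monotone. It vanishes at $(0,r)$ for every $r>0$.

\begin{theorem}\label{thm:exact}
Let $a_k\ge0$ and $\varepsilon_k>0$ be bounded sequences with
$\liminf_ka_k>1/3$ and $\varepsilon_{k+1}/\varepsilon_k\to1$. The following are
equivalent.
\begin{enumerate}[(i)]
\item $\sum_kp_k<\infty$.
\item Under (H1) and (H2), every sequence generated by~\eqref{eq:ifb} with
$0\le\alpha_k\le\bar\alpha_k$ converges weakly to a solution.
\item For problem~\eqref{eq:test} and $\alpha_k=\bar\alpha_k$, the iterates are
bounded for every starting point and every sequence of positive step sizes that
takes at most three values.
\end{enumerate}
The implication (i)$\Rightarrow$(ii) holds for all sequences $a_k\ge0$ and
$\varepsilon_k>0$.
\end{theorem}

Neither sequence has to be monotone, and the caps may exceed one. It is well
known that inertia can destabilize a rotation, see for instance~\cite{AP}. We
will use the step sizes to hold this instability at an amplitude $|w|$
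proportional to $\varepsilon_k$. The function $\Phi$ then exerts a force of
order $\varepsilon_k^2$ on $r$, and the increments of $r$ dominate a multiple of
$p_k$.

The next lemma provides the control of the amplitude. It concerns the complex
recursion
\begin{equation}\label{eq:w}
\big(1-i\lambda_k+\lambda_k/r_{k+1}\big)w_{k+1}=w_k+\alpha_k(w_k-w_{k-1}).
\end{equation}
For $w_k\ne0$ put $\zeta_k=1-w_{k-1}/w_k$. If $1+\alpha_k\zeta_k\neq0$, then
\begin{equation}\label{eq:riccati}
\frac{w_{k+1}}{w_k}=\frac{1+\alpha_k\zeta_k}{1-i\lambda_k+\lambda_k/r_{k+1}},
\qquad
\zeta_{k+1}=\frac{\alpha_k\zeta_k+i\lambda_k-\lambda_k/r_{k+1}}{1+\alpha_k\zeta_k}.
\end{equation}
We abbreviate $\ell(\zeta)=\re\zeta+\im\zeta$.

\begin{lemma}\label{lem:control}
Let $1/3<a<1\le b$. There are constants $0<\lambda<1<\Lambda\le\bar r$ and
$\eta\in(0,1)$ such that, with
\[
Z=\{\zeta\in\CC:\ |1-\zeta|\le1,\ \ell(\zeta)\ge\tfrac32\lambda\},
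\]
the following holds for~\eqref{eq:w} whenever the steps in question use
$\alpha_j\in[a,b]$ and $r_{j+1}\in[\bar r,\infty]$.
\begin{enumerate}[(a)]
\item If $\zeta_k\in Z$ and $\lambda_k=\lambda$, then $\zeta_{k+1}\in Z$ and
$(1+\eta)|w_k|\le|w_{k+1}|\le3b|w_k|$.
\item If $\zeta_k\in Z$ or $|\zeta_k|\le1/(4b)$, and if
$(\lambda_k,\lambda_{k+1},\lambda_{k+2})=(\Lambda,\Lambda,\lambda)$, then
$\zeta_{k+3}\in Z$ and $\eta|w_k|\le|w_{k+j}|\le\frac12|w_k|$ for $j=1,2,3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $\lambda\le1/3$ small, then $\Lambda$ large, and set
$\bar r=\max\{\lambda^{-2},\Lambda\}$. Write $\beta=\alpha_k\zeta_k$.

Consider a step of size $\lambda$ from a point $\zeta_k$ of the larger set
\[
Z'=Z\cup\{\zeta:\ \re\zeta\ge\tfrac12,\ \ell(\zeta)\ge\tfrac12\},
\]
and put $g=\lambda/r_{k+1}\in[0,\lambda^3]$. If $\re\zeta_k\ge3\lambda^2$, then
$|1+\beta|^2\ge1+2\lambda^2$. Otherwise $\zeta_k\in Z$, so that
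$2\re\zeta_k\ge|\zeta_k|^2$ and
$|\zeta_k|\ge\im\zeta_k\ge(\frac32-3\lambda)\lambda$. In this case
\[
|1+\beta|^2\ge1+a(1+a)(\tfrac32-3\lambda)^2\lambda^2 .
\]
On the other hand, $|1-i\lambda+g|^2\le1+\lambda^2+3\lambda^3$. Since $a>1/3$,
we have $\frac94a(1+a)>1$. Hence, for $\lambda$ small enough,
$|w_{k+1}/w_k|$ is bounded below by a constant greater than one. In particular
$|1-\zeta_{k+1}|\le1$.

Next, \eqref{eq:riccati} and the identity $\ell(i\bar\beta)=\ell(\beta)$ give
\begin{align*}
|1+\beta|^2\ell(\zeta_{k+1})
&=(1+\lambda)\ell(\beta)+|\beta|^2+\lambda-g\,\ell(1+\bar\beta)\\
&\ge(1+\tfrac32a)\lambda+|\beta|^2-\lambda^3(1+2|\beta|).
\end{align*}
Using $|1+\beta|\le1+|\beta|$ and $\lambda\le1/3$, we deduce
\[
|1+\beta|^2\big(\ell(\zeta_{k+1})-\tfrac32\lambda\big)
\ge\tfrac{3a-1}2\lambda-\lambda^3+\tfrac12|\beta|^2-4\lambda|\beta|
\ge\tfrac{3a-1}2\lambda-\lambda^3-8\lambda^2 ,
\]
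which is positive for small $\lambda$. We fix such a $\lambda$. A step of this
size thus maps $Z'$ into $Z$ and multiplies $|w_k|$ by a factor between a
constant greater than one and $1+b|\zeta_k|$. As $|\zeta|\le2$ on $Z$, this
proves~(a).

In case (b) we have $\re(1+\beta)\ge\frac12$, $\ell(1+\beta)\ge\frac12$ and
$|1+\beta|\le3b$. For the two steps of size $\Lambda$, the coefficient on the
left of~\eqref{eq:w} differs from $-i\Lambda$ by at most $2$. Therefore
\[
\Lambda\frac{w_{k+1}}{w_k}=i(1+\beta)+O(\Lambda^{-1}),\qquad
\Lambda\frac{w_{k+2}}{w_k}=-i\alpha_{k+1}+O(\Lambda^{-1}),
\]
and
\[
\zeta_{k+2}=1+\frac{1+\beta}{\alpha_{k+1}}+O(\Lambda^{-1}),
\]
where the implied constants depend only on $a$ and $b$. For large $\Lambda$, the
point $\zeta_{k+2}$ lies in $Z'$ and is bounded independently of $\Lambda$. By
the first part of the proof, $\zeta_{k+3}\in Z$, and the three numbers
$\Lambda|w_{k+j}/w_k|$ lie between positive constants independent of $\Lambda$.
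We obtain (b) by fixing $\Lambda$ large and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
If $0\le\alpha_k\le\bar\alpha_k$, then
$q_k\le\min\{\varepsilon_k,a_kq_{k-1}+2\varepsilon_k^2\}$, and so $q_k\le2p_k$
by induction. Hence (i) implies (ii) by Theorem~\ref{thm:main}. Taking
$L=\id/\max_k\lambda_k$ shows that (ii) implies (iii). To prove that (iii)
implies (i), we construct one run with $\alpha_k=\bar\alpha_k$ whose boundedness
forces~(i).

Choose $a\in(1/3,1)$ with $a<\liminf_ka_k$, let $b=\max\{1,\sup_ka_k\}$, and
take the constants of Lemma~\ref{lem:control}. Choose $\vartheta>1$ with
$\vartheta\le1+\eta$, $\vartheta^3\le2$ and $\vartheta<a^{-1/2}$. Fix $N\ge1$
such that
\[
a_k\ge a\quad\text{and}\quad
\vartheta^{-1}\le\varepsilon_{k+1}/\varepsilon_k\le\vartheta
\qquad\text{for }k\ge N.
\]

\emph{The iteration.} Write $x^k=(w_k,r_k)$ and $u_k=r_k-r_{k-1}$, and start
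from $r_0=\bar r$ and $w_0\ne0$. For $r>0$,
\[
A(w,r)=\Big(\big(\tfrac1r-i\big)w,\ -\frac{|w|^2}{2r^2}\Big).
\]
In this region a step of~\eqref{eq:ifb} consists of~\eqref{eq:w} and
\begin{equation}\label{eq:u}
u_{k+1}=\alpha_ku_k+\frac{\lambda_k|w_{k+1}|^2}{2r_{k+1}^2}.
\end{equation}
If $r_k>0$ and $u_k\ge0$, we can eliminate $w_{k+1}$ and apply the intermediate
value theorem to find a solution of these two equations with
$r_{k+1}\ge r_k+\alpha_ku_k$. It is the next iterate, because the resolvent is
single-valued. So \eqref{eq:w} and \eqref{eq:u} hold for all $k$, and $r_k$ is
nondecreasing.

\emph{The first $N$ steps.} For $k<N$ we use a step size $\lambda_*$. Since
$\zeta_0=0$ and $0\le\alpha_k\le b$, formula~\eqref{eq:riccati} shows that
$\lambda_*>0$ can be fixed, independently of $w_0$, so small that $w_N\neq0$ and
$|\zeta_N|\le1/(4b)$. Put $\delta=|w_N|/\varepsilon_N$. By \eqref{eq:w} and
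\eqref{eq:u}, both $\delta$ and $s_N$ tend to zero with $w_0$. We fix $w_0$ so
small that
\begin{equation}\label{eq:small}
s_N\le\varepsilon_N,\qquad 6b\delta\sup_k\varepsilon_k\le1,\qquad
\vartheta+18\Lambda b\delta\le a^{-1/2},\qquad 18b\delta\le\frac1{2b}.
\end{equation}

\emph{The remaining steps.} Let $\rho_k=|w_k|/(\delta\varepsilon_k)$. From $k=N$
on, we repeat the following rule. If $\rho_k<1$, take one step of size
$\lambda$. If $\rho_k\ge1$, take three steps of sizes
$\Lambda,\Lambda,\lambda$. We claim that
\begin{equation}\label{eq:track}
\alpha_k\ge a\quad\text{and}\quad\eta/2\le\rho_k\le6b\qquad\text{for all }k\ge N.
\end{equation}
This holds for $k=N$, where $\rho_N=1$, so the rule begins with case (b) of the
lemma. Suppose that \eqref{eq:track} holds up to the index $k$. The point
$w_{k+1}$ depends only on the factors $\alpha_j$ with $j\le k$, so the estimates
of the lemma are valid up to $w_{k+1}$. If step $k$ is a single step, then
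$\rho_k\le\rho_{k+1}\le3b\vartheta\le6b$. If it belongs to a group of three
starting at the index $j$, then $\eta/2\le\rho_{k+1}\le\rho_j$. This proves the
bounds on $\rho_{k+1}$. They give $|w_{k+1}|\le1$, hence
$\norm{A(x^{k+1})}\le3|w_{k+1}|$ and
\[
s_{k+1}\le\alpha_ks_k+3\Lambda|w_{k+1}|
\le\varepsilon_k+18\Lambda b\delta\varepsilon_{k+1}
\le a^{-1/2}\varepsilon_{k+1}.
\]
By~\eqref{eq:safe}, $\alpha_{k+1}\ge a$, which completes the induction.

\emph{The drift.} By (iii), $r_k$ is bounded, that is, $\sum_ku_k<\infty$. Then
\eqref{eq:u} and \eqref{eq:track} give a constant $c_0>0$ with
\[
u_{k+1}\ge\alpha_ku_k+c_0\varepsilon_k^2\qquad(k\ge N).
\]
Suppose that $k>N$ and $\alpha_k<a_k$. Then $s_k>\varepsilon_k/b$
by~\eqref{eq:safe}, whereas
$|w_k-w_{k-1}|\le18b\delta\varepsilon_k\le\varepsilon_k/(2b)$ by
\eqref{eq:track} and \eqref{eq:small}. Hence $u_k\ge\varepsilon_k/(2b)$ and
$u_{k+1}\ge a\varepsilon_k/(2b)$. It follows that for all $k>N$ and every
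sufficiently small $c_1>0$,
\[
u_{k+1}\ge\min\{c_1\varepsilon_k,\ a_ku_k+c_1\varepsilon_k^2\}.
\]
We choose $c_1$ so that also $u_{N+1}\ge c_1p_N$. By induction,
$u_{k+1}\ge c_1p_k$ for all $k\ge N$, and (i) follows.
\end{proof}

\begin{remark}\label{rem:cases}
For a constant cap $a\in(1/3,1)$ we have
$\min\{\varepsilon_k,\varepsilon_k^2\}\le p_k\le ap_{k-1}+\varepsilon_k^2$. The
criterion is then $\sum_k\varepsilon_k^2<\infty$, so the series
in~\eqref{eq:lp} is the right one for such caps.

For $a_k=(k-1)/(k+2)$ and nonincreasing $\varepsilon_k$, the criterion is
$\sum_kk\varepsilon_k^2<\infty$. Indeed,
$\sum_kp_k\le\sum_k\frac{k+2}2\varepsilon_k^2$ as in Remark~\ref{rem:contains}.
Conversely, the product of the $a_j$ over $k/2\le j\le k$ is bounded away from
zero for large $k$. Unrolling the recursion over this range gives
$p_k\ge c'\min\{\varepsilon_k,k\varepsilon_k^2\}$ with $c'>0$. If these minima
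are summable, summation over the same range shows that $k\varepsilon_k\to0$, so
they eventually equal $k\varepsilon_k^2$. For example, if $k^2$
in~\eqref{eq:rule} is replaced by $k^2\log^\sigma(k+1)$ with $\sigma\ge0$, then
convergence is guaranteed under (H1) and (H2) exactly when $\sigma>1$.
\end{remark}

\begin{remark}\label{rem:strict}
Condition~\eqref{eq:q} can hold along a run for which \eqref{eq:lp},
\eqref{eq:error} and \eqref{eq:weighted} all fail. Let $I_n=[4^n,2\cdot4^n]$,
$n\ge1$. Outside these intervals put $a_k=1/2$ and $\varepsilon_k=k^{-3/4}$. For
$k\in I_n$ put
\[
a_k=1,\qquad
\varepsilon_k=k^{-3/4}\exp\big(-2^{-n}\operatorname{dist}(k,\partial I_n)\big).
\]
Then $\varepsilon_{k+1}/\varepsilon_k\to1$. Moreover
$\sum_{k\in I_n}p_k\le\sum_{k\in I_n}\varepsilon_k=O(2^{-n/2})$, and
$p_k\le\frac12p_{k-1}+k^{-3/2}$ outside the intervals, so $\sum_kp_k<\infty$.

Take $A(w)=-iw$ on $\CC$, $B=0$, $M=\id$ and $\alpha_k=a_k$. This
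is~\eqref{eq:w} with $r_k=\infty$, and the step size rule above keeps
$|w_k|/\varepsilon_k$ between positive constants. The same holds for
$s_k/\varepsilon_k$, $k>N$, because at each such index $\zeta_k\in Z'$ or
$|\zeta_k|\ge1$. After scaling, $s_k\le\varepsilon_k$ for all $k$, and so
$q_k\le2p_k$. However, $\sup_k\alpha_k=1$ and $\sum_k\alpha_ks_k=\infty$.
Finally, on the first $2^n$ indices of $I_n$ we have $\tau_{k+1}\ge4^n/2$, and
$s_k^2$ is of order $8^{-n}$. Hence the series in~\eqref{eq:weighted} diverges.
\end{remark}

\section{Application to saddle-point problems and accelerated methods}
\label{sec:appl}

Let $X_1,X_2$ be Hilbert spaces and consider
\begin{equation}\label{eq:saddle}
\min_{x_1\in X_1}\max_{x_2\in X_2}\
G(x_1)+Q(x_1)+\scp{Kx_1}{x_2}-F^*(x_2)-P^*(x_2).
\end{equation}
Here $K$ is linear and bounded, $G,F^*$ are proper, convex and lower
semicontinuous, and $Q,P^*$ are convex and have Lipschitz gradients with
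constants $L_Q,L_P>0$. Following~\cite{LP}, take $\lambda_k=1$ and
\[
A=\begin{bmatrix}\partial G&K^*\\-K&\partial F^*\end{bmatrix},\qquad
B=\begin{bmatrix}\nabla Q&0\\0&\nabla P^*\end{bmatrix},\qquad
M=\begin{bmatrix}\sigma_1^{-1}\id&-K^*\\-K&\sigma_2^{-1}\id\end{bmatrix}.
\]
The second line of~\eqref{eq:ifb} then becomes
\begin{equation}\label{eq:pd}
\begin{cases}
x_1^{k+1}=(\id+\sigma_1\partial G)^{-1}
\big(y_1^k-\sigma_1(\nabla Q(y_1^k)+K^*y_2^k)\big),\\
x_2^{k+1}=(\id+\sigma_2\partial F^*)^{-1}
\big(y_2^k-\sigma_2(\nabla P^*(y_2^k)-K(2x_1^{k+1}-y_1^k))\big).
\end{cases}
\end{equation}

\begin{corollary}
Suppose that~\eqref{eq:saddle} has a saddle point and that
\[
0<\sigma_1<\frac2{L_Q},\qquad 0<\sigma_2<\frac2{L_P},\qquad
\norm K^2<\Big(\frac1{\sigma_1}-\frac{L_Q}2\Big)
\Big(\frac1{\sigma_2}-\frac{L_P}2\Big).
\]
For any $\alpha_k\ge0$ satisfying~\eqref{eq:q}, the iterates of~\eqref{eq:pd}
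converge weakly to a saddle point.
\end{corollary}

\begin{proof}
By the Baillon--Haddad theorem~\cite{BC}, an $l$-Lipschitz gradient of a convex
function is $1/l$-co-coercive. So $B$ satisfies the inequality in (H1) with
$L=\operatorname{diag}(L_Q\id,L_P\id)$. By the Cauchy--Schwarz inequality, the
step size conditions make $M-\frac12L$ bounded below by a positive multiple of
$\id$. Thus Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Safeguarded FISTA}

Without the dual variable, \eqref{eq:saddle} is the problem of minimizing
$\Psi=G+Q$. We turn to the rule~\eqref{eq:rule}, and from now on
$a_k=(k-1)/(k+2)$ for $k\ge1$. By Remark~\ref{rem:cases}, this rule just misses
the criterion for general inclusions. Convexity closes the gap.

\begin{theorem}\label{thm:fista}
Suppose that $\Psi=G+Q$ has a minimizer. Let $x^k$ be generated
by~\eqref{eq:ifb} with $A=\partial G$, $B=\nabla Q$, $M=\id$,
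$\lambda_k=\lambda\in(0,1/L_Q]$ and the factors~\eqref{eq:rule}. For every
$c>0$, the sequence $x^k$ converges weakly to a minimizer of $\Psi$, and
\[
\Psi(x^k)-\min\Psi=O(1/k^2).
\]
\end{theorem}

\begin{proof}
We use an energy whose weights are adapted to the factors actually produced by
the safeguard. An intervention of the safeguard both raises and lowers this
energy. The main point is that, in total, the increase is at most three quarters
of the decrease, up to a constant.

Fix a minimizer $z$, and for $k\ge1$ put
\[
\psi_k=\lambda(\Psi(x^k)-\min\Psi),\qquad h_k=\tfrac12\norm{x^k-z}^2,\qquad
\Delta_k=\tfrac12s_k^2 ,
\]
with $h_0$ defined likewise. The proximal gradient inequality~\cite{BT,CD}
states that
\[
\lambda(\Psi(x^{k+1})-\Psi(x))\le\tfrac12\norm{y^k-x}^2-\tfrac12\norm{x^{k+1}-x}^2
\qquad\text{for all }x.
\]
With $x=x^k$ and $x=z$ it gives
\begin{align}
\psi_{k+1}+\Delta_{k+1}&\le\psi_k+\alpha_k^2\Delta_k,\label{eq:e1}\\
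\psi_{k+1}+h_{k+1}-h_k&\le\alpha_k(h_k-h_{k-1})+\alpha_k(1+\alpha_k)\Delta_k .
\label{eq:e2}
\end{align}
For $k\ge2$ let $\mu_k=\log(a_k/\alpha_k)\ge0$. The rule~\eqref{eq:rule} implies
\begin{equation}\label{eq:compl}
\alpha_k\Delta_k\le\frac c{2k^2},\qquad\text{with equality if }\mu_k>0 .
\end{equation}
Summing~\eqref{eq:e1} therefore shows that $\sum_k\Delta_k<\infty$.

\emph{The weights.} Let $\tau_k$ be the Attouch--Cabot weights
from~\eqref{eq:weighted} and let $t_k=(k+1)/2$. Since $t_k=1+a_kt_{k+1}$ and
$\alpha_k\le a_k$, every partial sum of the series defining $\tau_k$ is at most
$t_k$. Hence
\[
1\le\tau_k\le t_k,\qquad\tau_k=1+\alpha_k\tau_{k+1}.
\]
Define
\[
W_k=\frac12+\sum_{j=1}^k\tau_j,\qquad\gamma_k=\frac{\tau_k}{t_k},\qquad
g_k=1-\gamma_k,\qquad\omega_k=\frac{4W_k}{(k+1)(k+2)} .
\]
Then $\gamma_k,\omega_k\in(0,1]$, $\gamma_1=\omega_1=1$, and
\begin{equation}\label{eq:omega}
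\omega_k-\omega_{k-1}=\frac2{k+2}(\gamma_k-\omega_{k-1})
=\frac2k(\gamma_k-\omega_k).
\end{equation}

\emph{The energy.} With $\xi^k=x^{k-1}+\tau_k(x^k-x^{k-1})$, set
\begin{align}
E_k&=h_{k-1}+\tau_k(h_k-h_{k-1})+W_k\psi_k+W_{k-1}\Delta_k\notag\\
&=\tfrac12\norm{\xi^k-z}^2-\tau_k(\tau_k-1)\Delta_k+W_k\psi_k+W_{k-1}\Delta_k .
\label{eq:E}
\end{align}
By~\eqref{eq:compl},
$\tau_k(\tau_k-1)\Delta_k=\tau_k\tau_{k+1}\alpha_k\Delta_k\le c$, so
\begin{equation}\label{eq:Elow}
E_k\ge\tfrac12\norm{\xi^k-z}^2+W_k\psi_k-c .
\end{equation}
We add $W_k$ times~\eqref{eq:e1} to $\tau_{k+1}$ times~\eqref{eq:e2} and use
$W_{k-1}=W_k-1-\alpha_k\tau_{k+1}$. For $k\ge2$ this gives
\begin{align*}
E_{k+1}-E_k
&\le\big[1+\alpha_k(2+\alpha_k)\tau_{k+1}-(1-\alpha_k^2)W_k\big]\Delta_k\\
&\le\Delta_k+\big[3\tau_{k+1}-(\alpha_k^{-1}-\alpha_k)W_k\big]\alpha_k\Delta_k .
\end{align*}
Here $\alpha_k^{-1}-\alpha_k\ge2\log(1/\alpha_k)\ge2\mu_k+6/(k+2)$ and
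$W_k\ge k^2\omega_k/4$. By~\eqref{eq:omega},
\[
3\tau_{k+1}-\frac{6W_k}{k+2}
=\tfrac32(k+2)(\gamma_{k+1}-\omega_k)+\tfrac32\omega_k
=\tfrac34k^2(\omega_{k+1}-\omega_k)+O(1).
\]
Using both parts of~\eqref{eq:compl}, we arrive at
\begin{equation}\label{eq:Estep}
E_{k+1}-E_k\le\frac{3c}8(\omega_{k+1}-\omega_k)_+-\frac c4\mu_k\omega_k+e_k ,
\end{equation}
where $0\le e_k=\Delta_k+O(k^{-2})$ is summable. We compare the first two terms
on the right with
\[
J_n=\sum_{k=2}^n\frac{g_k}k .
\]

\emph{The increase.} We have
$t_kg_k=a_kt_{k+1}-\alpha_k\tau_{k+1}\ge a_kt_{k+1}g_{k+1}$. This says that
$g_k/(k(k-1))$ is nonincreasing for $k\ge2$. Consequently
\[
1-\omega_k=\frac{2\sum_{j=2}^k(j+1)g_j}{(k+1)(k+2)}
\ge\frac{2g_k\sum_{j=2}^k(j+1)j(j-1)}{(k+2)(k+1)k(k-1)}=\frac{g_k}2 .
\]
By~\eqref{eq:omega},
$\omega_{k-1}-\omega_k=\frac2k(g_k-(1-\omega_k))\le g_k/k$. Hence
\begin{equation}\label{eq:up}
\sum_{k=2}^n(\omega_{k+1}-\omega_k)_+
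\le\sum_{k=2}^n\Big(\omega_{k+1}-\omega_k+\frac{g_{k+1}}{k+1}\Big)\le J_n+2 .
\end{equation}

\emph{The decrease.} The recursions for $\tau_k$ and $t_k$ give, for $k\ge2$,
\[
\frac{\alpha_k}{a_k}=\frac{\gamma_k}{\gamma_{k+1}}
\Big(1-\frac2{k-1}\Big(\frac1{\gamma_k}-1\Big)\Big),
\qquad\text{so}\qquad
\mu_k\ge\log\frac{\gamma_{k+1}}{\gamma_k}+\frac2k\Big(\frac1{\gamma_k}-1\Big).
\]
Let $\varphi(t)=\log t+1/t-1$, which is nonnegative and nonincreasing on
$(0,1]$. We multiply the last inequality by $\omega_k$ and use
$\frac2k\omega_k=\frac2k\gamma_k-(\omega_k-\omega_{k-1})$ to get
\[
\mu_k\omega_k\ge\omega_k\log\gamma_{k+1}-\omega_{k-1}\log\gamma_k
+\frac{2g_k}k-(\omega_k-\omega_{k-1})\varphi(\gamma_k).
\]
By~\eqref{eq:omega}, $\omega_k$ lies between $\omega_{k-1}$ and $\gamma_k$.
Whatever the sign of $\omega_k-\omega_{k-1}$, it follows that
$(\omega_k-\omega_{k-1})\varphi(\gamma_k)\le\int_{\omega_{k-1}}^{\omega_k}\varphi$.
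The sum of these integrals over $2\le k\le n$ is
$\int_1^{\omega_n}\varphi\le0$. Thus
\begin{equation}\label{eq:down}
\sum_{k=2}^n\mu_k\omega_k\ge2J_n+\omega_n\log\gamma_{n+1}.
\end{equation}
The last term is at least $-1$ for infinitely many $n$. Indeed, it is at least
$\omega_n\log(\omega_n/2)\ge-1$ whenever $\gamma_{n+1}\ge\omega_n/2$. If instead
$\gamma_{n+1}<\omega_n/2$ for all large $n$, then
$\omega_{n+1}\le\frac{n+2}{n+3}\omega_n$ by~\eqref{eq:omega}, so
$\omega_n=O(1/n)$. As $\gamma_{n+1}\ge2/(n+2)$, the term then tends to zero.

\emph{Convergence.} We sum~\eqref{eq:Estep} and use \eqref{eq:Elow},
\eqref{eq:up} and \eqref{eq:down}. For a constant $C$ and infinitely many $n$,
\[
-c\le E_{n+1}\le C+\frac{3c}8J_n-\frac c2J_n=C-\frac c8J_n .
\]
Hence $\sum_kg_k/k<\infty$. By~\eqref{eq:up}, $\omega_k$ has bounded variation.
Then~\eqref{eq:omega} gives $\sum_k(1-\omega_k)/k<\infty$, so $\omega_k\to1$ and
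$W_k\sim k^2/4$. By \eqref{eq:Estep} and \eqref{eq:Elow}, $E_k$ converges,
$\xi^k$ is bounded and $\psi_k=O(1/k^2)$.

The remaining argument is that of~\cite{JR,BFN}, see
also~\cite[Lemma~A.4]{BCCH}. The convex combination
\begin{equation}\label{eq:avg}
x^k=(1-\tau_k^{-1})x^{k-1}+\tau_k^{-1}\xi^k
\end{equation}
shows that $x^k$ is bounded. Its weak cluster points are minimizers, since
$\psi_k\to0$. Let $z,z'$ be two of them. The energies for $z$ and for $z'$ both
converge, and only the first term in~\eqref{eq:E} depends on the minimizer.
Subtracting them shows that $\scp{\xi^k}{z-z'}$ converges. Because
$\sum_k\tau_k^{-1}\ge\sum_kt_k^{-1}=\infty$, the averaging~\eqref{eq:avg}
preserves limits, and so $\scp{x^k}{z-z'}$ converges. Its limit equals both
$\scp z{z-z'}$ and $\scp{z'}{z-z'}$. Hence $z=z'$.
\end{proof}

\subsection{Co-coercive operators}

Theorem~\ref{thm:exact} shows that~\eqref{eq:rule} can fail for monotone
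inclusions with variable step sizes. It fails even with the constant step size
of Theorem~\ref{thm:fista}. In particular, the bound $\alpha<1$ cannot simply be
deleted from~\eqref{eq:lp}, even for Nesterov's factors.

\begin{theorem}\label{thm:counter}
For every $c>0$ there are a $1$-co-coercive operator $B:\R^3\to\R^3$ with a zero
and a starting point such that the iterates of~\eqref{eq:ifb} with $A=0$,
$M=\id$, $\lambda_k=1$ and the factors~\eqref{eq:rule} satisfy
\[
s_k^2\le\frac c{k^2},\qquad\alpha_k=\frac{k-1}{k+2}\quad(k\ge1),\qquad
\norm{x^k}\to\infty .
\]
\end{theorem}

\begin{proof}
Put $a_0=0$. We construct $x^k=(w_k,r_k)\in\CC\times\R$ with $x^{-1}=x^0$,
$s_k=O(1/k)$ and $r_k\to\infty$, and a point $z$, such that the pairs $(z,0)$
and $(x^k,v^k)$, $k\ge1$, form a monotone set, where
\[
v^{k+1}=x^k+a_k(x^k-x^{k-1})-x^{k+1}.
\]
This suffices. After scaling, $s_k^2\le c/k^2$, so~\eqref{eq:rule} returns
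$a_k$. We extend the monotone set to a maximally monotone operator $T$. By
Minty's theorem~\cite{BC}, $B=\id-(\id+T)^{-1}$ is defined everywhere and is
$1$-co-coercive. It satisfies $B(z)=0$ and $x^{k+1}=y^k-B(y^k)$.

Let $\nu=e^{i\pi/3}$ and $w_k=\nu^k/(k+1)$ for $k\ge0$. Write the first
component of $v^k$ as $m_kw_k$. Using $\bar\nu^2-\bar\nu+1=0$, we find
\[
m_{k+1}=\bar\nu-\frac{\bar\nu}{k+1}+\frac{\bar\nu^2}k\qquad(k\ge1).
\]
So there is $N\ge2$ such that $\re m_k\ge\frac14$ and
$|m_{k+1}-m_k|\le\frac1{4(k+1)}$ for $k>N$. For $N<j<k$ it follows that
\[
|m_j-m_k||w_k|\le\sum_{n=j}^{k-1}\frac1{4(n+1)(n+2)}
=\tfrac14(|w_j|-|w_k|)\le\tfrac14|w_j-w_k|,
\]
and therefore
\begin{equation}\label{eq:planar}
\scp{m_jw_j-m_kw_k}{w_j-w_k}
\ge\tfrac14|w_j-w_k|^2-|m_j-m_k||w_k||w_j-w_k|\ge0 .
\end{equation}
For arbitrary $j,k\ge1$, the left-hand side is bounded independently of $j,k$.

For constants $D\ge1$ and $\delta\in(0,1]$, define the decreasing sequence
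\[
f_k=D\max\{N+1-k,0\}+\frac\delta{k^2\log(k+1)}\qquad(k\ge1).
\]
Let $r_0=u_0=0$, $u_{k+1}=a_ku_k+f_{k+1}$ and $r_{k+1}=r_k+u_{k+1}$. The second
component of $v^k$ is then $-f_k$, and
\[
u_k=\frac1{k^3-k}\sum_{j=2}^k(j^3-j)f_j\qquad(k\ge2).
\]
Hence $\delta/(4k\log(k+1))\le u_k\le C/k$ and $r_k\le C\log(k+1)$, where $C$
depends on $D$ and $N$ but not on $\delta$. In particular $s_k=O(1/k)$ and
$r_k\to\infty$. Note also that $u_j\ge D$ for $1\le j\le N$ and
$u_{N+1}\ge a_Nu_N\ge D/4$.

For $1\le j<k$, the second components contribute $(f_j-f_k)(r_k-r_j)\ge0$ to
$\scp{v^j-v^k}{x^j-x^k}$. If $j>N$, the whole product is nonnegative
by~\eqref{eq:planar}. If $j\le N$, this contribution is at least $D^2/4$, so the
product is nonnegative once $D$ is large. Finally, with $z=(0,r_{N+1})$,
\[
\scp{v^k}{x^k-z}=(\re m_k)|w_k|^2+f_k(r_{N+1}-r_k).
\]
For $k\le N$ the last term is at least $D^2/4$, and the sum is nonnegative for
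large $D$. We now fix $D$. For $k>N$ the sum is at least
$\frac1{4(k+1)^2}-\frac{C\delta}{k^2}$, which is nonnegative for small $\delta$.
\end{proof}

\section{Conclusion}

The inertial forward-backward algorithm converges with arbitrary nonnegative
extrapolation factors as soon as the scalar sequence in~\eqref{eq:q} is
summable. For the safeguards covered by Theorem~\ref{thm:exact}, the
corresponding criterion is necessary as well. The rule of Lorenz and Pock misses
it by a logarithmic factor. It can therefore diverge for monotone inclusions,
although it converges at the accelerated rate for convex minimization.

The necessity statement concerns guarantees over all problems and admissible
step sizes, and it does not say that every convergent run
satisfies~\eqref{eq:q}. We have not determined the exact criterion for abruptly
varying tolerances, for caps with lower limit at most $1/3$, or for general caps
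when the step size must be constant.

\begin{thebibliography}{99}
\small
\bibitem{AA} F.~Alvarez and H.~Attouch. An inertial proximal method for maximal
monotone operators via discretization of a nonlinear oscillator with damping.
\emph{Set-Valued Anal.} 9:3--11, 2001.

\bibitem{AC18} H.~Attouch and A.~Cabot. Convergence rates of inertial
forward-backward algorithms. \emph{SIAM J. Optim.} 28:849--874, 2018.

\bibitem{AC19} H.~Attouch and A.~Cabot. Convergence of a relaxed inertial
forward-backward algorithm for structured monotone inclusions.
\emph{Appl. Math. Optim.} 80:547--598, 2019.

\bibitem{AP} H.~Attouch and J.~Peypouquet. Convergence of inertial dynamics and
proximal algorithms governed by maximally monotone operators.
\emph{Math. Program.} 174:391--432, 2019.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}. 2nd edition, Springer, 2017.

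\bibitem{BTung} H.~H. Bauschke and T.~T. Tung. FISTA converges only weakly.
arXiv:2612.10287, 2026.

\bibitem{BT} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding
algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.} 2:183--202,
2009.

\bibitem{BCCH} R.~I. Bo\c{t}, E.~Chenchene, E.~R. Csetnek and D.~A. Hulett.
Accelerating diagonal methods for bilevel optimization: unified convergence via
continuous-time dynamics. arXiv:2505.14389, 2025.

\bibitem{BFN} R.~I. Bo\c{t}, J.~Fadili and D.-K. Nguyen. The iterates of
Nesterov's accelerated algorithm converge in the critical regimes.
arXiv:2510.22715, 2025.

\bibitem{CD} A.~Chambolle and C.~Dossal. On the convergence of the iterates of
the ``fast iterative shrinkage/thresholding algorithm''.
\emph{J. Optim. Theory Appl.} 166:968--982, 2015.

\bibitem{Combettes} P.~L. Combettes. Solving monotone inclusions via
compositions of nonexpansive averaged operators. \emph{Optimization}
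53:475--504, 2004.

\bibitem{CG} P.~L. Combettes and L.~E. Glaudin. Quasi-nonexpansive iterations on
the affine hull of orbits: from Mann's mean value algorithm to inertial methods.
\emph{SIAM J. Optim.} 27:2356--2380, 2017.

\bibitem{JR} U.~Jang and E.~K. Ryu. Point convergence of Nesterov's accelerated
gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

\bibitem{LionsMercier} P.-L. Lions and B.~Mercier. Splitting algorithms for the
sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16:964--979, 1979.

\bibitem{LP} D.~A. Lorenz and T.~Pock. An inertial forward-backward algorithm
for monotone inclusions. \emph{J. Math. Imaging Vis.} 51:311--325, 2015.
arXiv:1403.3522.

\bibitem{MFP} J.~J. Maul\'en, I.~Fierro and J.~Peypouquet. Inertial
Krasnoselskii-Mann iterations. arXiv:2210.03791, 2022.

\bibitem{MO} A.~Moudafi and M.~Oliny. Convergence of a splitting inertial
proximal method for monotone operators. \emph{J. Comput. Appl. Math.}
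155:447--454, 2003.

\bibitem{Nesterov} Y.~Nesterov. A method of solving a convex programming problem
with convergence rate $O(1/k^2)$. \emph{Dokl. Akad. Nauk SSSR} 269:543--547,
1983.

\bibitem{Polyak} B.~T. Polyak. Some methods of speeding up the convergence of
iteration methods. \emph{USSR Comput. Math. Math. Phys.} 4:1--17, 1964.

\bibitem{Rockafellar} R.~T. Rockafellar. Monotone operators and the proximal
point algorithm. \emph{SIAM J. Control Optim.} 14:877--898, 1976.

\bibitem{SBG} H.~Sadeghi, S.~Banert and P.~Giselsson. Forward-backward splitting
with deviations for monotone inclusions. arXiv:2112.00776, 2021.
\end{thebibliography}

\end{document}
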